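\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\nRL}{n_{\mathrm{RL}}}
\newcommand{\nIL}{n_{\mathrm{IL}}}
\newcommand{\Yes}{\mathsf{Y}}
\newcommand{\No}{\mathsf{N}}

\title{Nested Imitation:\\ What an Optimal Cost-to-Go Oracle Is Worth, in Rounds and in Episodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Imitation Learning (IL) from the cost-to-go of an optimal expert can be exponentially faster than Reinforcement Learning (RL), and imitating the cost-to-go of a poor expert can improve on that expert. We show that one number governs both effects: $D=H\min\{1,\ln A/\ln H\}$, where $H$ is the horizon and $A$ the number of actions. Throughout, the total reward lies in $[0,1]$, the accuracy $\eps<1/2$ is fixed, and $H$ is large. First, with no expert, $\Theta(D)$ sequential rounds of cost-to-go queries are necessary and sufficient to find an $\eps$-optimal policy in every MDP. Here queries may use auxiliary costs and termination, and a round may hold any number of them that is independent of the number of states. For two actions this is $\Theta(H/\ln H)$ rounds, whereas policy iteration needs about $H$. Second, consider environments with $B$ outcomes per step, where $A\ln^2H\le B\le A^{\sqrt H}$, accessed without resets. The ratio between the minimax numbers of episodes for RL and for IL lies between $A^{\Omega(D)}$ and $(A\ln H)^{O(D)}$. It is therefore $A^{\Theta(D)}$ once $A\ge\ln H$, and superpolynomial but subexponential for two actions. It reaches $A^{(1-o(1))H}$ when $\ln A/\ln H\to\infty$. Our upper bounds are information-theoretic.
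\end{abstract}

\section{Introduction}

A learner facing a long sequence of decisions must work out which of them caused the final outcome. A \emph{cost-to-go oracle} does this work for it, by reporting how an expert would fare after each available action. AggreVaTe \cite{rb14} and its differentiable version AggreVaTeD \cite{sun17} train policies from such reports.

Sun et al.\ \cite{sun17} draw attention to two benefits. The first is speed: on a deterministic binary tree, an optimal oracle makes IL exponentially faster than any RL algorithm. The second is that the student of a suboptimal expert can outperform its teacher. Each raises a question. Does the exponential advantage persist when the environment also branches? And if each student supplies the oracle for the next, how many rounds does it take to replace an optimal expert altogether?

Repeated imitation of one's own cost-to-go underlies policy iteration, nested roll-outs \cite{yan04}, expert iteration \cite{anthony17} and dual policy iteration \cite{sun18}. Backward induction shows that $H$ rounds suffice. For discounted problems, the corresponding rate cannot be improved within policy mirror descent \cite{johnson23} or within first-order variants of value iteration \cite{goyal23}. Those lower bounds concern particular families of updates, and for optimal stopping much more is possible: expectations nested to a depth independent of $H$ approximate the value \cite{goldberg18}.

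On the statistical side, later work extended the deterministic separation to imitation from observations \cite{sun19}, and clarified the roles of horizon, interaction and representation in IL \cite{raj20,foster24,viano26}. RL on trees needs about $A^H$ episodes even when transitions are deterministic \cite{kal16}. With $B$ outcomes per step, tabular methods \cite{azar17} use about $(AB)^H$ episodes (see also \cite{shah26}), while IL needs about $B^H$. These counts suggest that the oracle is always worth a factor $A^H$.

In this paper we answer both questions in terms of
\begin{align}
D=H\min\Big\{1,\frac{\ln A}{\ln H}\Big\},
\end{align}
at fixed accuracy and for large $H$. Theorem~\ref{thm:rounds} shows that the number of rounds is $\Theta(D)$. Its lower bound applies to every algorithm whose number and precision of queries do not depend on the number of states. Its upper bound uses a very large number of auxiliary queries per round. Theorems~\ref{thm:gap} and~\ref{thm:full} treat episodes, for $A\ln^2H\le B\le A^{\sqrt H}$. They determine the logarithm of the gap between RL and IL up to a constant factor when $A\ge\ln H$, and up to a factor $O(\ln\ln H)$ for smaller $A$. Under these assumptions:
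\begin{quote}
An optimal oracle is worth $\Theta(D)$ rounds of self-imitation. Its saving in episodes is $A^{\Omega(H)}$ exactly when $A$ is at least a fixed power of $H$.
\end{quote}

Both upper bounds come from one theorem on taking over from a better-informed expert (Theorem~\ref{thm:core}). Its proof combines an entropy pigeonhole argument, in the spirit of correlation rounding \cite{rt12}, with the Snell envelope from optimal stopping. Our sampled trees descend from the trajectory trees of \cite{kmn99}. The lower bound on episodes uses the duality between approximate degree and bounded indistinguishability \cite{ns94,bivw16}.

\section{Preliminaries}

An MDP has finite layers of states for $t=1,\dots,H+1$, a fixed initial state, $A\ge2$ actions, and transitions $P$. We work with a terminal reward $r(s_{H+1})\in\{0,1\}$. A total cost in $[0,1]$ reduces to this case by keeping the running total in the state and tossing a coin at the end. We write $V^*,Q^*$ for the optimal values. Policies may be randomized and may have memory. A learner is \emph{$\eps$-optimal} if the expected value of its output is at least $V^*(s_1)-\eps$. We fix $\eps\in(0,1/2)$. The phrase ``$H$ large'' means $H\ge H_0(\eps)$, uniformly in all other parameters.

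\paragraph{Rounds.}
A \emph{query} consists of a Markov policy $\pi$, a cost $c$ and a continuation factor $\gamma$, the last two with values in $[0,1]$. Its cost-to-go, also called a general value function \cite{horde}, is
\begin{align}
Q(s,a)=c(s,a)+\gamma(s,a)\,\E_{s'\sim P(\cdot|s,a)}V(s'),\qquad V(s)=\sum_a\pi(a|s)Q(s,a),
\end{align}
with $V(s)=c(s)$ on the last layer. A \emph{valid answer} is a table within $\xi$ of $Q$ in every entry. The learner knows the states and $r$, but not $P$. In each round it submits at most $M$ queries and receives valid answers. Let $R^*(H,A,\eps)$ be the least number of rounds with which some randomized learner is $\eps$-optimal for all MDPs and all valid answers. The numbers $M$ and $\xi>0$ may depend on $H,A,\eps$ only.

\paragraph{Episodes.}
An \emph{environment with $B$ outcomes} is a tree. After each of $H$ actions the learner sees an observation $o\in[B]$, and moves from the history $s$ to the history $sao$ with unknown probability $P(o|s,a)$. Each leaf pays a Bernoulli reward of unknown mean. This includes all partially observable problems with $B$ observations. Every episode starts at the root.

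Let $\nRL$ be the least number of episodes with which some learner is $\eps$-optimal in all such environments. Define $\nIL$ in the same way for learners that also receive, at each visited state, a fresh unbiased estimate in $[0,1]^A$ of $Q^*(s,\cdot)$. The learner must succeed whatever the law of these estimates.

\section{Nested Imitation Learning}

\subsection{The Number of Rounds}

\begin{theorem}\label{thm:rounds}
For $H$ large and all $A\ge2$,
\begin{align}
D/4\ \le\ R^*(H,A,\eps)\ \le\ C_\eps D .
\end{align}
\end{theorem}

Policy iteration does not attain this bound. Consider a two-action chain in which step $t\le H-2$ offers an exit worth $1/3+(H-t)/(10H)$, and exactly one pair of actions in the last two steps pays $1$. Starting from the uniform policy, the first improvement takes every exit. Each later improvement removes only one of them.

The lower bound uses blocks of about $2\ln H/\ln A$ steps. In one kind of block, survival depends on the learner's actions. In the other, it depends on luck. The two kinds look alike to any query chosen before the block has been examined, so a round uncovers only one block. The upper bound says that no MDP hides its optimal policy much better than this. The proof is in Appendix~\ref{app:rounds}.

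\subsection{Taking Over from an Informed Expert}\label{sec:core}

We state the main tool for an abstract process, since we will apply it twice. All sets are finite.

The process has $L$ steps. At step $t$ there is a hidden history $y_t$, which determines the earlier hidden histories and a public \emph{transcript} $p_t$. An action $a_t$ produces a \emph{move} $z_t$, by a random rule that depends only on $(p_t,a_t)$. Then $y_{t+1}$ is drawn from a kernel that depends only on $(y_t,z_t)$. The transcript $p_{t+1}$ contains $(p_t,z_t)$, and $p_{L+1}$ contains a payoff $r\in[0,1]$. An \emph{expert} chooses $a_t$ as a function of $y_t$. Let $\mu$ be the resulting law and $V=\E_\mu r$.

A \emph{stream of order $j$} is a sequence $x^j_1,\dots,x^j_L$, where $x^j_t$ is drawn afresh from a law determined by $y_t$. We require that $x_t^{j+1}$ contain two conditionally independent copies of $x^j_t$, the first of which we identify with $x_t^j$. Nested deterministic functions of $y_t$ satisfy this trivially. A \emph{strategy of order $j$} acts on the transcript and on such a stream.

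An \emph{annotation} consists of a randomized stopping time $\tau\le L+1$ of $(y_t)$ and marks $w_t$ from an alphabet of size $L+2$. The mark is blank for $t<\tau$, and is a function of $(y_t,\tau)$ for $t\ge\tau$. Put $\lambda_t=(\one\{\tau=t\},w_t)$ and, with Shannon entropies taken under $\mu$,
\begin{align}
h_j=\sum_{t}\Ent(z_t\mid p_t,x^j_{\le t}),\qquad
h^\lambda_j=\sum_{t}\Ent(\lambda_t,z_t\mid p_t,x^j_{\le t},\lambda_{<t}).
\end{align}
Let $\G^j_t$ be generated by $p_t$, $x^j_{\le t}$, $\lambda_{<t}$ and $\one\{\tau=t\}$. The \emph{imitator of order $j$} lets the expert act before $\tau$. From $\tau$ on, it draws $(w_t,a_t)$ from their $\mu$-conditional law given $\G^j_t$, arbitrarily on $\mu$-null histories. Call the resulting law $\nu_j$.

Put $\ell=\lceil 8\log_2L\rceil$. We need two conditions.
\begin{description}
\item[(C1)] For every annotation, the laws restricted to $\G^j_{L+1}$ satisfy $\KL(\mu\|\nu_j)\le h_j^\lambda-h^\lambda_{j+1}+2$.
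\item[(C2)] Each quantity below has a $[0,1]$-valued estimate whose mean absolute error is at most $L^{-2}$ under every nonanticipating rule for choosing $(a_t,\lambda_t)$.
\begin{enumerate}
\item[(a)] The expected payoff, given $y_t$, when a given strategy of order $i$ takes over at step $t$ with its own independent stream for all steps. The estimate uses $(p_t,x^{i+\ell}_{\le t})$.
\item[(b)] The mean, given $(y_t,z_t,\lambda_{\le t},x^i_{\le t})$, of a given $[0,1]$-valued function of $(p_{t+1},\lambda_{\le t},x^i_{\le t+1})$. The estimate uses $(p_t,z_t,\lambda_{\le t},x^{i+\ell}_{\le t})$.
\end{enumerate}
\end{description}

\begin{theorem}\label{thm:core}
Let $L\ge L_0(\eps)$, $\Gamma\ge L^{0.9}$ and $R=\lceil3840\,\Gamma/(\eps^2\ln L)\rceil$. Suppose that $h_0-h_R\le\Gamma$, and that (C1) and (C2) hold for orders up to $R$. Then some strategy of order $R$ has expected payoff at least $V-\eps$.
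\end{theorem}

The idea is as follows. The orders share an entropy budget $\Gamma$, so by (C1) a typical imitator is within divergence $\kappa\approx\Gamma/R$ of the expert. It then tracks the expert to the end with probability $e^{-O(\kappa)}$. When it notices that it is drifting, it passes control to a strategy of lower order, and we show that this loses almost nothing. The lower orders allow polynomially many such attempts, so $\kappa$ can be as large as a small multiple of $\ln L$. The proof is in Appendix~\ref{app:core}.

\section{A Sample-Based Algorithm}\label{sec:sample}

We now replace queries by episodes. Assume $A\le B$ and put $b=\lceil2A\ln H\rceil$.

\subsection{A Surrogate Environment}

To \emph{inspect} a node is to draw $n_0=(HB)^8$ samples for each of its actions, or of its reward if it is a leaf. We imagine these samples drawn in advance at all nodes. Their averages $\hat P,\hat r$ define a surrogate environment.

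We \emph{prune} a node, making it a leaf of reward zero, in two cases: if its incoming edge has $\hat P<1/(H^2B)$, or if the product of $b+1/\hat P$ along its path exceeds $H(B+b)^H$. The \emph{record} of a node is its table $\hat P$, or its reward if it is a leaf. Pruned nodes need no inspection. Above the root we add a dummy node with one action and one observation.

\subsection{Nested Samples}

We define random objects by recursion on $j$ and on the height of $s$. All components are independent given the surrogate.
\begin{itemize}
\item $C_j(s,a)$ consists of $\lceil b\hat P(o|s,a)\rceil$ copies of $T_j(sao)$, for each $o$.
\item $X_{j+1}(s)$ consists of two copies of $X_j(s)$, and one copy of $C_j(s,a)$ for each $a$. The object $X_0(s)$ is empty.
\item $T_j(s)$ consists of the record of $s$, a copy of $X_j(s)$, a uniformly random action $\alpha$, and a copy of $C_j(s,\alpha)$.
\end{itemize}
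At a leaf, $C_j$ and $X_j$ are empty. Thus $T_j$ follows a single action at its own order, and examines the other actions only at lower orders. This is what makes it cheap to collect without resets.

\subsection{The Search and the Learner}

The following \emph{search} takes place in the surrogate. It begins by accepting the dummy node with its action. After accepting a pair $(s,a)$ it forms $b$ \emph{slots}. To do so it splits $[0,1)$ into intervals of lengths $\hat P(o|s,a)$, lays down a uniformly shifted grid of spacing $1/b$, and lists the observations hit in random order. Each slot has law $\hat P(\cdot|s,a)$, and $o$ fills at most $\lceil b\hat P(o|s,a)\rceil$ slots.

The search visits the slots in turn. At each node $s_t$, a strategy of order $j$ sees the record and a fresh copy $x_t^j$ of $X_j(s_t)$, and names an action $a_t$. A uniform $\alpha_t\in[A]$ is then drawn, and $(s_t,a_t)$ is accepted if $\alpha_t=a_t$. On acceptance the remaining slots are abandoned. Accepting a leaf ends the search with that leaf's reward. If all $b$ slots are rejected, the payoff is zero.

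When $A\le H^{0.1}$, Theorem~\ref{thm:core} yields one strategy $\sigma$ of order $O_\eps(D)$ whose payoff is nearly the optimal value in every surrogate. The learner turns $\sigma$ into a policy one depth at a time:
\begin{enumerate}
\item For each node $s$ that the policy can reach at the current depth, keep a simulated search history that ends by accepting some $(s,a)$. Set $\pi(s)=a$.
\item For each $o$ with $\hat P(o|s,a)>0$, extend that history under $\sigma$, conditioned on the next accepted node being $sao$.
\item Obtain the records needed in step 2 by inspection, serving all requests at one depth together (Lemma~\ref{lem:load}).
\end{enumerate}
When $A>H^{0.1}$, the learner inspects every unpruned node and solves the surrogate.

\begin{theorem}\label{thm:upper}
For $H$ large and $2\le A\le B$,
\begin{align}
\nRL\le(HB)^{O(1)}\,(B+b)^H\,\min\big\{A^H,\ (A\ln H)^{C_\eps D}\big\}.
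\end{align}
\end{theorem}
The proof is in Appendix~\ref{app:upper}.

\section{The Size of the Gap between IL and RL}

\subsection{Bounds for Every Number of Actions}

\begin{theorem}\label{thm:gap}
For $H$ large, $A\ge2$ and $A\ln^2H\le B\le A^{\sqrt H}$,
\begin{align}
A^{D/200}\ \le\ \frac{\nRL}{\nIL}\ \le\ (A\ln H)^{C_\eps D}.
\end{align}
\end{theorem}

For two actions, the ratio lies between $e^{cH/\ln H}$ and $e^{C_\eps H\ln\ln H/\ln H}$. So the factor $2^H$ of the deterministic tree is lost, although the oracle is still worth far more than any polynomial. For $\ln H\le A\le H$, the logarithm of the ratio is $\Theta_\eps(H\ln^2A/\ln H)$.

\subsection{The Full Exponential Gap}

\begin{theorem}\label{thm:full}
Let $H\to\infty$ with $\ln A/\ln H\to\infty$ and $A\ln^2H\le B\le A^{\sqrt H}$. Then
\begin{align}
\nRL/\nIL=A^{(1-o(1))H}\qquad\text{and}\qquad \nRL=(AB)^{(1-o(1))H}.
\end{align}
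\end{theorem}

In this regime the size of the whole history tree gives the correct exponent for RL, even at constant accuracy. Both theorems are proved in Appendix~\ref{app:gap}. Their lower bounds on $\nRL$ use known, uniform transitions and deterministic rewards.

\section{Conclusion}

At fixed accuracy, an optimal oracle replaces $\Theta(D)$ rounds of cost-to-go queries. In the range of Theorem~\ref{thm:gap}, each of these rounds multiplies the cost of RL by a factor between $A^{\Omega(1)}$ and $(A\ln H)^{O(1)}$.

Our learners come from the minimax theorem and are not computationally efficient, and $H_0(\eps)$ is very large. We have not removed the factor $\ln\ln H$ for small $A$. We also do not know whether $o(H)$ rounds suffice when each round evaluates one policy under the true cost.

{\small
\begin{thebibliography}{99}
\bibitem{anthony17} T. Anthony, Z. Tian, D. Barber. Thinking fast and slow with deep learning and tree search. NeurIPS, 2017.
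\bibitem{azar17} M. G. Azar, I. Osband, R. Munos. Minimax regret bounds for reinforcement learning. ICML, 2017.
\bibitem{bivw16} A. Bogdanov, Y. Ishai, E. Viola, C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. CRYPTO, 2016.
\bibitem{foster24} D. Foster, A. Block, D. Misra. Is behavior cloning all you need? arXiv:2407.15007, 2024.
\bibitem{goldberg18} D. Goldberg, Y. Chen. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv preprint, 2018.
\bibitem{goyal23} V. Goyal, J. Grand-Cl\'ement. A first-order approach to accelerated value iteration. Operations Research, 2023.
\bibitem{johnson23} E. Johnson, C. Pike-Burke, P. Rebeschini. Optimal convergence rate for exact policy mirror descent in discounted Markov decision processes. NeurIPS, 2023.
\bibitem{kmn99} M. Kearns, Y. Mansour, A. Ng. Approximate planning in large POMDPs via reusable trajectories. NeurIPS, 1999.
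\bibitem{kal16} A. Krishnamurthy, A. Agarwal, J. Langford. PAC reinforcement learning with rich observations. NeurIPS, 2016.
\bibitem{ns94} N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. Computational Complexity, 1994.
\bibitem{rt12} P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.
\bibitem{raj20} N. Rajaraman, L. Yang, J. Jiao, K. Ramchandran. Toward the fundamental limits of imitation learning. arXiv:2009.05990, 2020.
\bibitem{rb10} S. Ross, J. A. Bagnell. Efficient reductions for imitation learning. AISTATS, 2010.
\bibitem{rb14} S. Ross, J. A. Bagnell. Reinforcement and imitation learning via interactive no-regret learning. arXiv:1406.5979, 2014.
\bibitem{shah26} A. Shah, R. Anandanarayanan, S. Moharir, S. Kalyanakrishnan. On-line learning in tree MDPs by treating policies as bandit arms. arXiv:2605.04979, 2026.
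\bibitem{sun17} W. Sun, A. Venkatraman, G. Gordon, B. Boots, J. A. Bagnell. Deeply AggreVaTeD: Differentiable imitation learning for sequential prediction. arXiv:1703.01030, 2017.
\bibitem{sun18} W. Sun, G. Gordon, B. Boots, J. A. Bagnell. Dual policy iteration. NeurIPS, 2018.
\bibitem{sun19} W. Sun, A. Vemula, B. Boots, J. A. Bagnell. Provably efficient imitation learning from observation alone. arXiv:1905.10948, 2019.
\bibitem{horde} R. Sutton et al. Horde: A scalable real-time architecture for learning knowledge from unsupervised sensorimotor interaction. AAMAS, 2011.
\bibitem{viano26} L. Viano, A. Moulin, A. Huang, V. Cevher, P. Amortila, D. Foster. When does on-policy interaction help? arXiv:2607.29617, 2026.
\bibitem{yan04} X. Yan, P. Diaconis, P. Rusmevichientong, B. Van Roy. Solitaire: Man versus machine. NeurIPS, 2004.
\end{thebibliography}}

\appendix

\section{Lemmas}\label{app:lemmas}

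\begin{lemma}\label{lem:qv}
If $W$ is a $[0,1]$-valued submartingale and $t_0\le t_1\le\cdots$ are bounded stopping times, then $\sum_n\E(W_{t_{n+1}}-W_{t_n})^2\le1$.
\end{lemma}
\begin{proof}
Since $\E[W_{t_n}(W_{t_{n+1}}-W_{t_n})]\ge0$, the $n$th term is at most $\E W_{t_{n+1}}^2-\E W_{t_n}^2$.
\end{proof}

A \emph{$(q,\eta)$-pair on $[m]$} is a pair of permutation-invariant laws $\Yes,\No$ on subsets of $[m]$ with three properties. The set is never empty under $\Yes$. It is nonempty with probability at most $\eta$ under $\No$. Any $q$ membership indicators have the same joint law under both.

\begin{lemma}\label{lem:pair}
A $(1,1/m)$-pair exists on $[m]$. A $(q,\eta)$-pair exists whenever $0<\eta<1$ and $q<\sqrt{\eta m/2}$.
\end{lemma}
\begin{proof}
For the first claim, let $\Yes$ be a uniform singleton. Let $\No$ be $[m]$ with probability $1/m$, and empty otherwise.

For the second claim, it suffices to match the first $q$ moments of the size of the set. If this is impossible, a separating hyperplane gives a polynomial $f$ of degree at most $q$ with
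\[\min_{1\le i\le m}f(i)>(1-\eta)f(0)+\eta\max_{0\le i\le m}f(i).\]
Then $f(0)$ is the least value of $f$ on $\{0,\dots,m\}$, and $f(1)-f(0)>\eta\Delta$, where $\Delta>0$ is the range of $f$ on that set. We use the Ehlich--Zeller and Rivlin--Cheney bound, as stated in \cite{ns94}: a polynomial with range $\Delta$ on $\{0,\dots,m\}$ and slope at least $c$ somewhere in $[0,m]$ has degree at least $\sqrt{cm/(c+\Delta)}$. With $c=\eta\Delta$ this gives $q\ge\sqrt{\eta m/2}$, a contradiction.
\end{proof}

\paragraph{The lock.}
All our lower bounds for learners without an expert use the following rule. A trajectory has a \emph{mode}, $\Yes$ or $\No$, and a \emph{status}, alive or dead. At the first step, one uniformly chosen \emph{good} action gives mode $\Yes$, and the others give mode $\No$. Then come $g=\lfloor(H-1)/k\rfloor$ blocks of $k$ steps. Leftover steps have no effect.

Each state in a block has a set of \emph{safe} actions, drawn from the law of a $(q,\eta)$-pair that corresponds to its mode. The trajectory starts each block alive, and stays alive while its actions are safe. At the end of the block the mode becomes $\Yes$ if it is alive, and $\No$ otherwise. The reward is $1$ exactly when the final mode is $\Yes$.

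Thus $V^*=1$. A rewarded trajectory that misses the good action must survive a whole block in mode $\No$.

\section{Proof of Theorem~\ref{thm:core}}\label{app:core}

Put $K=16/\eps^2$, $\delta=L^{-2}$, $\beta=\lceil L^{1/2}\rceil$ and $\rho=\lceil L^{3/4}\rceil$.

A \emph{relief} $\sigma$ of order $j$ specifies, for each $t$, a strategy of order $j$ to be used if it takes over at step $t$. It reads the past transcript and its own independent stream. Let $m_t^\sigma(y_t)$ be its expected payoff, with $m^\sigma_{L+1}=r$. The minimax theorem gives
\[\Phi_j:=\max_\sigma\min_\tau\E_\mu m^\sigma_\tau=\min_\tau\max_\sigma\E_\mu m^\sigma_\tau ,\]
where $\sigma$ ranges over randomized reliefs of order $j$, and $\tau$ over randomized stopping times of $(y_t)$. The sequence $\Phi_j\in[0,1]$ is nondecreasing. Taking $\tau=1$ shows that it suffices to prove $\Phi_R\ge V-\eps$.

\begin{lemma}\label{lem:boost}
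Let $i+\rho\le R$ and $\kappa=6(h_i-h_{i+\rho})/\rho+3$. For large $L$, either $\Phi_{i+\rho}\ge V-\eps$ or
\[\Phi_{i+\rho}\ge\Phi_i+\tfrac{\eps}{2}e^{-K(\kappa+1)}-O\big(KL^{-1/8}\sqrt{\ln L}\big).\]
\end{lemma}

\begin{proof}
\emph{Step 1: the annotation.}
Let $\sigma$ attain $\Phi_i$, and write $m=m^\sigma$. Define $W_{L+1}=r$ and $W_t=\min\{m_t,\E_\mu[W_{t+1}\mid y_t]\}$. This lower Snell envelope is a $[0,1]$-valued $\mu$-submartingale, with $W\le m$ and $\E_\mu W_1=\Phi_i$.

Let $\tau$ attain the outer minimum in $\Phi_{i+\rho}$. If $\E_\mu W_\tau\ge V-\eps$, then $\Phi_{i+\rho}\ge\E_\mu m_\tau\ge V-\eps$ and we are done. So assume
\begin{align}\label{eq:room}
\Phi_i\le\E_\mu W_\tau<V-\eps .
\end{align}
At the times $\tau,\tau+\beta,\tau+2\beta,\dots$, let $w_t$ be $W_t$ rounded to a multiple of $1/L$. At other times let it be blank. Then $\Ent(\lambda)=O(\sqrt L\ln L)=o(\rho)$.

\emph{Step 2: the order.}
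We have $h_j\le h_j^\lambda\le h_j+\Ent(\lambda)$. The second inequality is subadditivity. For the first, let $o_t=(p_t,x_t^j)$, with $o_{L+1}=p_{L+1}$. The chain rule gives
\[h_j+\sum_t\Ent(o_t\mid o_{<t},z_{<t})=\Ent(o,z)\le\Ent(o,z,\lambda)\le h_j^\lambda+\sum_t\Ent(o_t\mid o_{<t},z_{<t}).\]
So the nonnegative numbers $h^\lambda_j-h^\lambda_{j+1}$, for $i\le j<i+\rho$, sum to at most $h_i-h_{i+\rho}+o(\rho)$.

Next put $\psi_j=\sum_t\E_\mu[\one\{t>\tau\}(W_t-\E_\mu[W_t|\G_t^j])^2]$, which is nonincreasing in $j$. Predict $W_t$ by the last nonblank mark before $t$, and apply Lemma~\ref{lem:qv} to each of the $\beta$ possible offsets from that mark. This gives $\psi_j\le4\beta$. Hence the numbers $\psi_{j-\ell}-\psi_j$ sum over $j$ to at most $4\beta\ell$.

There are at least $\rho/2$ indices $j$ with $i+2\ell\le j<i+\rho$. By Markov's inequality and (C1), one of them satisfies
\begin{align}\label{eq:goodj}
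\KL(\mu\|\nu_j)\le\kappa,\qquad \psi_{j-\ell}-\psi_j\le24\beta\ell/\rho .
\end{align}
Fix this $j$, and write $\nu=\nu_j$ and $\G_t=\G_t^j$.

\emph{Step 3: the new relief.}
On each atom of $\G_t$, let $Z_t$ be its $\nu$-probability divided by its $\mu$-probability, with $Z_t=\infty$ on $\mu$-null atoms. Then $Z$ is a nonnegative $\mu$-supermartingale, and $Z_t=1$ for $t\le\tau$. Let $\tau'$ be the first $t$ with $Z_t>K$, or $L+1$ if there is none.

The new relief runs the imitator from $\tau$, and passes control to $\sigma$ at $\tau'$. A stream of order $j+1\le i+\rho$ supplies independent streams for the two parts. Therefore $\Phi_{i+\rho}\ge\E_\nu m_{\tau'}$.

\emph{Step 4: its payoff.}
Let $\hat m_t$ be the estimate of $m_t$ from (C2a), with $\hat m_{L+1}=r$. It is $\G_t^{j-\ell}$-measurable. Define
\[v_t=\E_\mu[W_t|\G_t],\qquad u_t=\E_\mu[W_t|\G_t^{j-\ell}],\qquad \phi_t=\min\{u_t,\hat m_t\},\qquad e_t=v_t-\phi_t .\]
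On $\mu$-null atoms choose $v_t,u_t$ arbitrarily in $[0,1]$, but keep $v_{L+1}=u_{L+1}=r$.

By Jensen's inequality and $W\le m$, we have $\E_\mu(u_t-\phi_t)\le\E_\mu(W_t-\hat m_t)_+\le\delta$. With \eqref{eq:goodj} this gives
\begin{align}\label{eq:e}
\sum_t\E_\mu[\one\{t>\tau\}e_t^2]\le2(\psi_{j-\ell}-\psi_j)+2L\delta=O(L^{-1/4}\ln L).
\end{align}
Put $\chi_t=\one\{\tau\le t<\tau'\}$ and $U_t=\chi_tZ_t\in[0,K]$. Pathwise,
\begin{align}\label{eq:tele}
\hat m_{\tau'}\ge\phi_{\tau'}=v_\tau+\sum_{t=1}^L\chi_t\big(\phi_{t+1}+\chi_{t+1}e_{t+1}-v_t\big).
\end{align}

We take $\nu$-expectations and convert them into $\mu$-expectations. Only the term $\chi_t\phi_{t+1}$ needs care. On $\{t\ge\tau\}$, the variable $\phi_{t+1}$ is a function of $(p_{t+1},\lambda_{\le t},x^{j-\ell}_{\le t+1})$. Let $\hat\phi_t$ be the estimate of its conditional mean from (C2b). This estimate is a function of $\G_t$ and $(w_t,z_t)$. That pair has the same conditional law given $\G_t$ under $\mu$ and under $\nu$. Hence
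\[\E_\nu[\chi_t\phi_{t+1}]\ge\E_\nu[\chi_t\hat\phi_t]-\delta=\E_\mu[U_t\hat\phi_t]-\delta\ge\E_\mu[U_t\phi_{t+1}]-(K+1)\delta .\]
Also $\E_\nu|m_{\tau'}-\hat m_{\tau'}|\le L\delta$. Substituting $\phi_{t+1}=v_{t+1}-e_{t+1}$, we obtain from \eqref{eq:tele}
\begin{align}\label{eq:main}
\E_\nu m_{\tau'}\ge\E_\mu W_\tau+\sum_t\E_\mu[U_t(v_{t+1}-v_t)]+\sum_t\E_\mu[\one\{t\ge\tau\}(U_{t+1}-U_t)e_{t+1}]-\frac{K+2}{L}.
\end{align}

From time $\tau$ on, $U$ is a supermartingale. Lemma~\ref{lem:qv}, applied to $1-U/K$, bounds the expected sum of its squared increments by $K^2$. By Cauchy--Schwarz and \eqref{eq:e}, the second sum in \eqref{eq:main} is $O(KL^{-1/8}\sqrt{\ln L})$ in absolute value.

\emph{Step 5: the gain.}
Let $d_t=\E_\mu[W_{t+1}-W_t\mid y_t]\ge0$. Under $\mu$, the next hidden history is independent of the past stream and annotation given $y_t$. So the first sum in \eqref{eq:main} equals $\E_\mu\sum_tU_td_t$.

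Put $\Delta=\sum_{t\ge\tau}d_t$. Then $\E_\mu\Delta>\eps$ by \eqref{eq:room}. The conditional mean of $\sum_{t'\ge t}d_{t'}$ given the past is at most $1$, so $\E_\mu\Delta^2\le2\E_\mu\Delta\le2$.

Let $\theta=K(\kappa+1)$. The maximal inequality gives $\mu(\max_tZ_t>K)\le1/K$. The event $\{\min_tZ_t<e^{-\theta}\}$ has $\nu$-probability at most $e^{-\theta}$. If its $\mu$-probability is $p$, data processing gives $\kappa\ge p\theta-\ln2$, so $p\le1/K$. Outside these two events, $U_t\ge e^{-\theta}$ for all $\tau\le t\le L$. By Cauchy--Schwarz,
\[\E_\mu\sum_tU_td_t\ge e^{-\theta}\big(\eps-\sqrt{2\cdot2/K}\big)=\tfrac\eps2e^{-\theta}.\]
Together with \eqref{eq:room} and \eqref{eq:main}, this proves the lemma.
\end{proof}

Apply the lemma at $i=0,\rho,\dots,(n-1)\rho$, where $n=\lfloor R/\rho\rfloor\ge R/(2\rho)$. At least half of these indices have $h_i-h_{i+\rho}\le2\Gamma/n$. For them,
\[\kappa\le24\Gamma/R+3\le\frac{\ln L}{10K}+3 .\]
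Suppose $\Phi_R<V-\eps$. Then, for large $L$, each such index increases $\Phi$ by at least $\frac\eps4e^{-4K}L^{-1/10}$. Since $n\ge L^{0.15}/\ln L$, the total increase exceeds $1$, which is impossible.\qed

\section{Proof of Theorem~\ref{thm:rounds}}\label{app:rounds}

\subsection{Upper Bound}

Backward induction gives $R^*\le H$. It remains to prove $R^*=O_\eps(H\ln A/\ln H)$.

We build finite-valued features $x^j(s)$. On the last layer $x^j(s)=r(s)$ for every $j$. On the other layers $x^0$ is constant.

Fix $j$, a layer $t$, and a sequence $\omega=(x_{t+1},a_{t+1},\dots,a_H,x_{H+1})$ of feature values and actions. Let $p(\omega|s,a)$ be the probability of seeing these values of $x^j$ when these actions are played after $(s,a)$. This is the cost-to-go of a single query. The policy plays the actions of $\omega$. After layer $t$, the factor $\gamma$ indicates that the current feature matches $\omega$, and on layer $t$ it is $1$. The only cost is the indicator of a match on the last layer.

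Round $j+1$ asks all these queries. The feature $x^{j+1}(s)$ consists of $x^j(s)$ and the answers at $s$, rounded to a grid. The grids are chosen successively, each as fine as is needed below, and $\xi$ is the smallest spacing. All these choices depend only on $H,A,\eps$.

An \emph{instance} is an MDP together with valid answers. Fix a finitely supported prior on instances. In Section~\ref{sec:core} take $L=H$ and $z_t=a_t$. Let $y_t$ consist of the instance and the history. The transcript lists the actions and finally $r$, and the stream is $x^j(s_t)$. The expert plays optimally for the instance. We may take $\Gamma=H\ln A$.

Both quantities in (C2) are linear combinations of the numbers $p(\omega|s_t,a)$, with known coefficients in $[0,1]$. So (C2) holds for fine grids.

For (C1), write $g_t=(w_t,a_t)$ and $\omega=(g_\tau,x^j_{\tau+1},\dots,g_H,r)$. Let $p_s(\omega)$ be the probability of the features in $\omega$ when its actions are played from $s$. Define, with $0/0=0$,
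\[F(\omega)=\frac{\mu(\omega\mid\G^j_\tau)}{\E_\mu[p_{s_\tau}(\omega)\mid\G^j_\tau]}\in[0,1],\qquad
h'_j=-\E_\mu\sum_{t\ge\tau}\ln\mu(g_t\mid\G_t^j).\]
The probability $\nu_j(\omega\mid\G^j_\tau)$ is the denominator of $F$ times $\prod_{t\ge\tau}\mu(g_t|\G_t^j)$. Hence $\E_\mu\ln F=\KL(\mu\|\nu_j)-h_j'$.

Put $\zeta=((H+2)A)^{-H}$ and $G_{H+1}=F+\zeta$. Working backward from $H$ to $\tau$, define functions of the state and the observed past by
\[G_t(g)=\E[G_{t+1}\mid s_t,\ g_t=g],\qquad G_t=\sum_gG_t(g),\]
where the expectation is over the next transition. Then $G_\tau=\sum_\omega p_{s_\tau}(\omega)(F(\omega)+\zeta)$, so $\E_\mu G_\tau\le2$. Jensen's inequality at each transition gives
\[\E_\mu\ln F\le\ln2+\E_\mu\sum_{t\ge\tau}\ln\frac{G_t(g_t)}{G_t}.\]

Each $G_t(g)$ is at least $\zeta$. It is also a linear combination of the numbers $p(\cdot|s_t,a)$, with coefficients that are known and bounded in terms of $H$ and $A$. For a fine grid there is therefore a $\G^{j+1}_t$-measurable distribution within a factor $e^{1/H}$ of $G_t(\cdot)/G_t$. By Gibbs' inequality the last sum is at most $1-h'_{j+1}$. Thus $\KL(\mu\|\nu_j)\le h'_j-h'_{j+1}+2$. The remaining terms of $h_j^\lambda$ are conditional entropies that do not increase with $j$, and (C1) follows.

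By Theorem~\ref{thm:core}, for every prior some strategy of order $R=O_\eps(H\ln A/\ln H)$ loses at most $\eps$ on average. There are finitely many deterministic strategies of order $R$. By the minimax theorem, one mixture of them loses at most $\eps$ on every instance. The learner outputs this mixture after $R$ rounds.

\subsection{Lower Bound}

Use the lock with the $(1,1/A)$-pair and $k=\lceil2\ln H/\ln A\rceil$, placing the leftover steps first. Then $g\ge D/4$.

Each layer after the good-action step has $n$ states, and we let $n\to\infty$. Each state independently receives a \emph{type}: a uniformly random \emph{class} (mode and status), and a safe set drawn according to its mode. A state--action pair leads to a uniformly random state of the next layer, among those of the class prescribed by the lock. Number the blocks from the end.

We answer round $j\le g$ using only the types on the last layer and in blocks $1,\dots,j$. Inductively, the queries of round $j$ are then independent of the types in blocks $j,\dots,g$ and of the good action.

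Fix such a query. On the first layer after block $j$, let $v_t(\cdot)$ be the true average of $V$ over each class. On earlier layers define
\[v_t(\text{class})=\sum_a\Big(\bar c_t(a)+\bar\gamma_t(a)\,\E\,v_{t+1}(\text{class after }a)\Big).\]
Here $\bar c_t(a)$ and $\bar\gamma_t(a)$ are the averages of $\pi(a|s)c(s,a)$ and $\pi(a|s)\gamma(s,a)$ over the whole layer, and the expectation is over the safe set. The types on these layers are independent of the query. By Hoeffding's inequality and backward induction, the true class averages are within $o(1)$ of $v_t$ with probability $1-o(1)$.

Each action is safe with probability $1/A$ in both modes. So within block $j$, the function $v_t$ depends only on the status. Block $j$ is always entered alive, so before block $j$ the value $v_{t+1}(\text{class after }a)$ is a single number $v_{t+1}$.

Before block $j$ we answer $c(s,a)+\gamma(s,a)v_{t+1}$. Elsewhere we answer exactly. These answers use only the permitted types. With probability $1-o(1)$, all of the at most $Mg$ answers are valid. On the exceptional event we replace invalid answers by exact ones.

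After $g$ rounds, the output therefore chooses the good action with probability at most $1/A+o(1)$. Any other action has value at most $g(1/A+o(1))^k\le2/H$. The expected loss is at least $1/2-2/H-o(1)>\eps$. Hence $R^*>g$.\qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every entry of $\hat P$ and $\hat r$ is within $1/(H^3B)$ of its true value. We work on this event. Before pruning, each policy's value changes by $O(H^{-2})$. On unpruned edges, $P\ge(1-1/H)\hat P$.

In the surrogate, any policy meets an edge with $\hat P<1/(H^2B)$ with probability at most $1/H$. Each factor $b+1/\hat P$ is at least $1$ and has conditional mean at most $B+b$. By Markov's inequality, the second pruning rule also applies with probability at most $1/H$. Pruning can only lower a policy's value. So it suffices to be $(\eps/2+o(1))$-optimal in the pruned surrogate.

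Let $\mathcal U$ be a set of unpruned nodes of equal depth whose ancestors have been inspected. Define its \emph{load} by $f(s)=\one\{s\in\mathcal U\}$ at that depth, and above it by
\[f(s)=\sum_a\max_o\frac{f(sao)}{\hat P(o|s,a)},\]
where pruned children contribute zero. The load is subadditive under unions of sets.

\begin{lemma}\label{lem:load}
All nodes of $\mathcal U$ can be inspected in $e^4An_0f(\mathrm{root})$ episodes, except with probability $e^{-H}$.
\end{lemma}
\begin{proof}
Put $N(s)=An_0\one\{s\in\mathcal U\}$ at the target depth. Above it, put
\[N(s,a)=\Big\lceil(1+3/H)\max_o\frac{N(sao)}{\hat P(o|s,a)}\Big\rceil,\qquad N(s)=\sum_aN(s,a).\]
On its first $N(s)$ visits to $s$, the learner plays each $a$ exactly $N(s,a)$ times. These plays send at least $(1+1/H)N(sao)$ visits to $sao$ in expectation. Every nonzero $N(sao)$ is at least $n_0$. Chernoff's bound and a union bound show that all quotas are met. Finally, $N(\mathrm{root})\le(1+4/H)^HAn_0f(\mathrm{root})$.
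\end{proof}

The set of all unpruned nodes of a given depth has load at most $A^H\cdot H(B+b)^H$. This proves the bound with $A^H$. If $A>H^{0.1}$, then $D\ge H/10$ and we are done. So assume $A\le H^{0.1}$.

\paragraph{The search as a process.}
Fix a prior on the finitely many possible surrogates. Pad the search with idle steps to length $L=(H+1)b+1$. The move is $z_t=(\alpha_t,\iota_t)$, where $\iota_t=\one\{\alpha_t=a_t\}$. It is trivial at the dummy step and at idle steps. The transcript lists the moves, the slots, and the records of visited nodes. The hidden history is the transcript together with the surrogate. The expert names optimal actions.

Whatever the strategy, the bits $\iota_t$ at the slots are independent with mean $1/A$, and are independent of the slot lists. So after $(s,a)$, the next accepted node, if there is one, has law $\hat P(\cdot|s,a)$. The expert therefore earns the optimal value, up to an error $(H+1)(1-1/A)^b\le2/H$.

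The expected number of slots visited is at most $(H+1)A$. Each bit has entropy at most $\ln(eA)/A$, and $\alpha_t$ is uniform given the past at every order. So we may take $\Gamma=(H+1)\ln(eA)$, which exceeds $L^{0.9}$ for large $H$.

\paragraph{Condition (C1).}
Run the search of order $j$ on a pre-drawn copy $T$ of $T_j(\mathrm{dummy})$, assigning to each slot an unused copy for its observation. The law of $T$ is the same under $\mu$ and $\nu_j$. Put $\Pi^j_t=(p_t,x^j_{\le t},\lambda_{<t},\alpha_t)$.

The two laws agree before $\tau$. Under $\mu$, the variable $\alpha_t$ is independent of $(\lambda_t,a_t)$ given the past. So from $\tau$ on, the imitator generates $(w_t,\iota_t)$ from their $\mu$-conditional law given $(\G^j_t,\alpha_t)$. All other transitions have the same conditional law given $T$ and the past. By data processing and the chain rule,
\[\KL(\mu\|\nu_j)\le\sum_t\big[\Ent(\lambda_t,\iota_t\mid\Pi_t^j)-\Ent(\lambda_t,\iota_t\mid\Pi^j_t,T)\big].\]

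The part of $T$ not determined by $\Pi^j_t$ consists of the unused members of $C_j(s_u,\alpha_u)$ for $u\le t$. Given the surrogate, $\Pi_t^j$ and $(\lambda_t,\iota_t)$, these are independent and have their original laws. The same is true of the corresponding members of the extra copy of $C_j(s_u,\alpha_u)$ inside $x_u^{j+1}$. Exchanging the two leaves the joint law unchanged, so
\[\Ent(\lambda_t,\iota_t\mid\Pi^j_t,T)\ge\Ent(\lambda_t,\iota_t\mid\Pi_t^{j+1}).\]
The entropy of $\alpha_t$ is the same at both orders. Hence $\KL(\mu\|\nu_j)\le h^\lambda_j-h^\lambda_{j+1}$.

\paragraph{Condition (C2).}
Each $x_u^{i+\ell}$ contains $2^{\ell-1}\ge L^7$ independent copies of $X_{i+1}(s_u)$. One such copy for every $u\le t$ supplies a past stream of order $i$, and also the subtrees needed to continue the search at order $i$. We thus obtain $L^7$ independent simulations of the quantity in (a).

For (b) we use only the $C_i$ components of these copies, which are independent of $x^i_{\le t}$ given $y_t$. In both cases the estimate is the average of the simulations, with the simulation coins integrated out.

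First let $(a_t,\lambda_t)$ be chosen uniformly at random. By Hoeffding's inequality, the error exceeds $L^{-2}/2$ with probability at most $2e^{-L^3/2}$. Any other nonanticipating rule multiplies probabilities by at most $(2(L+2)A)^L$. Since $A\le L$, (C2) follows.

\paragraph{The policy.}
Apply Theorem~\ref{thm:core} with accuracy $\eps/2$, and then the minimax theorem. We obtain a strategy $\sigma$ of order $R=O_\eps(D)$ that loses at most $\eps/2+2/H$ in every surrogate.

The conditioning in step 2 of the learner concerns only the slots and the bits. The learner samples these first. It then draws the streams and lets $\sigma$ act. It sets $\alpha_t=a_t$ when $\iota_t=1$, and otherwise draws $\alpha_t$ uniformly from the other actions. The resulting random policy follows each path with at least the probability that the search accepts that path. So its expected value is at least the payoff of $\sigma$.

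\paragraph{The number of episodes.}
At each depth of the policy, the learner needs at most $bB$ copies of $X_R(s')$ for each child $s'$ of a chosen pair. It also needs one copy of $X_R(\mathrm{dummy})$. It generates these depth by depth, so it uses Lemma~\ref{lem:load} $O(H^2)$ times.

Fix a target depth. Let $f_j(s)$ be the largest possible load at $s$ of the target nodes occurring in $T_j(s)$. Let $c_j(s)$ be the same quantity for $C_j(s,a)$, maximized over $a$. Above the target depth, subadditivity gives
\[c_j(s)\le\max_{a,o}\Big(b+\frac1{\hat P(o|s,a)}\Big)f_j(sao),\qquad f_j(s)\le c_j(s)+A\sum_{i<j}2^{j-1-i}c_i(s).\]
Put $\vartheta=2+A\ln H$, so that $A\sum_{i<j}2^{j-1-i}\vartheta^i\le\vartheta^j/\ln H$. By induction on the distance $d$ to the target depth,
\[f_j(s)\le\vartheta^j(1+1/\ln H)^d\,\max\prod(b+1/\hat P),\]
where the maximum is over unpruned paths from $s$ to that depth.

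Above $s'$ the policy uses only one action at each node, so the load there is multiplied only by factors $1/\hat P$. By the pruning rule, each use of Lemma~\ref{lem:load} has load at most
\[(b+1)B\,\vartheta^R\,e^{1+H/\ln H}\,H(B+b)^H .\]
Since $R=O_\eps(D)$ and $H/\ln H=O(D)$, the theorem follows.\qed

\section{Proofs of Theorems~\ref{thm:gap} and~\ref{thm:full}}\label{app:gap}

In this appendix $B\ge4A$, and $\ln^2H\cdot\ln(HB)=o(D\ln A)$.

\subsection{The Cost of Imitation}

Use forward training \cite{rb10}. Having fixed a deterministic policy before step $t$, run $n$ episodes, and choose at each state of step $t$ the action with the best average oracle answer. At a state seen $m\ge0$ times, the expected loss in $Q^*$ is at most $\sqrt{2\ln A/(m+1)}$. If the state has probability $p$, then $\E[1/(m+1)]\le1/(np)$. At most $B^H$ states are reachable, so the expected loss at step $t$ is at most $\sqrt{2B^H\ln A/n}$. These losses add over the steps, and $\nIL\le H\lceil2H^2B^H\ln A/\eps^2\rceil$.

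Conversely, let the observations be uniform. Reward the last action when it equals a uniformly random function of the first $H-1$ observations. At earlier steps $Q^*\equiv1$, so an episode reveals only one value of this function. Hence $\nIL\ge(1-2\eps)B^{H-1}$. Thus
\begin{align}\label{eq:il}
\ln\nIL=H\ln B+O_\eps(\ln(HB)).
\end{align}
Since $(1+b/B)^H\le e^{3H/\ln H}$, Theorem~\ref{thm:upper} gives the upper bounds in both theorems.

\subsection{The Lower Bound in Theorem~\ref{thm:gap}}

If $A\le256$, take the $(1,1/A)$-pair. Otherwise take $\eta=A^{-1/2}$ and the largest integer $q<\sqrt{\eta A/2}$. In both cases
\[q+1\ge A^{1/8},\qquad \eta\le\tfrac12,\qquad \tfrac32\eta\le A^{-1/4}.\]
Use the lock with $k=\lceil16\ln H/\ln A\rceil$, placing the leftover steps last. Then $g\ge D/18$. Observations are uniform on $[B]$. Before learning begins, every node independently draws one set from $\Yes$ and one from $\No$. It uses the set that matches its mode.

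\paragraph{Missing the good action is costly.}
Fix a block. Consider the event that every action in this block lies in the $\No$-set of its node. For a node in or above the block, let $U$ be the largest probability, over policies, of satisfying the remaining part of this event. At a given depth the variables $U$ are independent and identically distributed.

Write $U'$ for the variable at the next depth, and $\bar U_a$ for its average over the $B$ children of action $a$. On the last level of the block, $\E U^2\le\eta$. On its other levels, $U'$ is nonzero with probability at most $\eta$, so $(\E U')^2\le\eta\,\E U'^2$. Therefore
\[\E U^2\le\eta\,\E\max_a\bar U_a^2\le2\eta\Big((\E U')^2+\frac AB\Var\,U'\Big)\le\tfrac32\eta\,\E U'^2 .\]
At the start of the block, $\E U^2\le A^{-k/4}\le H^{-4}$.

Above the block, $U=\max_a\bar U_a$. The Efron--Stein inequality gives $\Var\,U\le\sum_a\Var\,\bar U_a\le\frac14\Var\,U'$. Also $\E U\le\E U'+\frac12\sqrt{\Var\,U'}$. Summing the geometric series gives $\E U\le2H^{-2}$ at the root. Summing over blocks, the best action other than the good one has expected value at most $2/H$.

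\paragraph{What the learner must see.}
Call the nodes that begin a block, or that follow the last block, \emph{gates}. Given a set of visited leaves, we define \emph{resolved} gates from the bottom up. A gate after the last block is resolved if it has been visited. Any other gate is resolved if, in its part of the block, some node has more than $q$ actions that lead toward resolved gates at the end of the block.

We claim that, for a fixed set of visited leaves, the rewards seen below an unresolved gate have a law that does not depend on its mode. By induction, only the modes of the resolved gates at the end of its block matter. These are determined by at most $q$ safety indicators at each node. Such indicators have the same law in both modes, and are independent across nodes. This proves the claim.

The probability of a full interaction history is the probability of its rewards, times factors that do not depend on the instance. So a history in which no gate of the first block is resolved is equally likely under every good action. Unless such a gate is resolved with probability bounded away from zero, the expected loss is at least $1/2-o(1)$.

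\paragraph{Counting visits.}
We may assume that there are at most $(AB)^H$ episodes. Put $N_*=30H^3\ln(AB)$. By Chernoff's bound and a union bound, the following holds with probability $1-o(1)$. For every pair $(s,a)$ and every $n\le(AB)^H$, the first $n$ plays of the pair produce no observation more than $\max\{N_*,(1+1/H)n/B\}$ times.

On this event, a resolved gate with $i$ blocks below it has at least $N_i$ visits, where $N_0=1$ and
\[N_{i+1}=\begin{cases}(q+1)N_i,&N_i\le N_*,\\[2pt] (q+1)\big(\frac{B}{1+1/H}\big)^kN_i,&N_i>N_*.\end{cases}\]
Indeed, the visits through $q+1$ different actions add. Once counts exceed $N_*$, each of the $k$ levels multiplies them by at least $B/(1+1/H)$.

The first case occurs $O(\ln H)$ times, and $k=O(\ln H)$. Therefore
\begin{align}\label{eq:count}
\ln\nRL\ge g\ln(q+1)+\big(H-O(\ln^2H)\big)\ln B .
\end{align}
Since $g\ln(q+1)\ge(D/144)\ln A$, comparison with \eqref{eq:il} completes the proof.\qed

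\subsection{The Lower Bound in Theorem~\ref{thm:full}}

Take $k=1$, $\eta=H^{-4}$, $q=\lceil4H\ln(AB)\rceil$ and $m=2H^4(q+1)^2$. Then $m=A^{o(1)}$. Each node draws a uniformly random set of $m$ \emph{eligible} actions, and uses a $(q,\eta)$-pair on that set. All other actions are unsafe.

Since $\E U^2\le H^{-4}$ at the start of a block, the bound $2/H$ above still holds. In the definition of a resolved gate, count only eligible actions. Conditionally on the eligible sets, the claim about unresolved gates is unchanged.

Fix a node $s$ in a block. Condition on its mode and on the eligible sets of all other nodes. Call an action at $s$ \emph{opened} once one of its children is resolved. An episode opens at most one action at $s$, and whether it does so is known before its reward is shown.

Each action at $s$ has a label, which says whether it is eligible and whether it is safe. These labels are exchangeable. By the claim, the likelihood of the rewards seen so far depends only on the labels of previously opened actions. Put $A'=\lfloor A/(2m)\rfloor$. Given the past and those labels, each of the first $A'$ opened actions is therefore eligible with probability at most $m/(A-A')\le2m/A$. The probability that more than $q$ of them are eligible is at most
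\[\binom{A'}{q+1}\Big(\frac{2m}{A}\Big)^{q+1}\le\frac1{(q+1)!}\le2^{-q}.\]

There are at most $2(AB)^H$ nodes. So with probability $1-o(1)$, every resolved gate that begins a block has more than $A'$ opened actions. Hence \eqref{eq:count} holds with $A'=A^{1-o(1)}$ in place of $q+1$, and with $g=H-1$. Together with \eqref{eq:il}, this proves both assertions.\qed

\end{document}
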